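# THE CROSSING POINTS OF MOMENT-MATCHED MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

Let $g(x;P)$ be a mixture from a regular one-parameter natural exponential family, where $P$ has compact support and the sample space has more than $2p$ points. Let $g(x;Q)$ be a different mixture, with $p$ components and the same first $2p-1$ moments. Lindsay and Roeder showed that the two densities cross exactly $2p$ times. We study where the crossings can lie. The $k$th crossing is the $k$th zero of the degree $2p$ orthogonal polynomial of some single member of the family, and the parameter of that member increases strictly with $k$. For any two crossings this is the only restriction. In particular, for normal components of unit variance, every gap between crossings exceeds the corresponding gap between Hermite zeros, and each of these bounds is sharp. We also find the exact range of each crossing when $Q$ is given. A sharp Hermite bound persists when a normal mean mixture with $p+1$ components shares $2p$ moments with one having $p$ components and a larger common variance. Total positivity alone is not enough: the analogous gap bound fails for logistic location mixtures when $p$ is large.

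*Key words and phrases.* Mixtures, exponential family, sign changes, zeros of orthogonal polynomials, method of moments.

## 1. Introduction.

Let $f(x;\theta)$, $\theta\in\Omega$, be a one-parameter exponential family of densities with respect to a measure $\gamma$. A mixing distribution $P$ on $\Omega$ gives the density

$$g(x;P)=\int f(x;\theta)\,dP(\theta).$$

One way to judge whether $p$ components suffice is to choose a $p$-point distribution $Q$ with

$$\int x^k g(x;P)\,d\gamma(x)=\int x^k g(x;Q)\,d\gamma(x),\qquad k=0,\ldots,2p-1, \tag{1}$$

and to inspect the difference $D(x)=g(x;P)-g(x;Q)$.

The number of oscillations of $D$ is known. Shaked (1980) found the sign pattern $(+,-,+)$ for $p=1$. Lindsay and Roeder (1997) proved that for every $p$ a nonzero difference has exactly $2p$ sign changes, and they gave a companion result for normal mixtures with unknown variance. Boland, Proschan and Tong (1989) studied how the crossings of two mixing densities carry over to the mixtures. These results rest on total positivity, and they describe the number and order of the crossings. Expansions in orthogonal polynomials have been used to bound the size of such differences [see, e.g., Adell and Lekuona (2005) and Wu and Yang (2020)]. They indicate the positions of the crossings when $P$ is nearly degenerate. We know of no earlier description of the positions for general $P$.

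The positions turn out to be strongly constrained. Let $x_1<\cdots<x_{2p}$ be the crossings, and let $z_1(\theta)<\cdots<z_{2p}(\theta)$ be the zeros of the degree $2p$ orthogonal polynomial of $f(\cdot;\theta)\,d\gamma$. Suppose that the family is regular, that the sample space has more than $2p$ points and that $P\ne Q$ is supported in $[\alpha,\beta]\subset\Omega$. Theorem 3.3 states that

$$x_k=z_k(\eta_k),\qquad\text{where}\quad \alpha<\eta_1<\eta_2<\cdots<\eta_{2p}<\beta. \tag{2}$$

Nothing more can be said about two crossings. By Theorem 3.6, every increasing pair $(\eta_i,\eta_j)$ in $\Omega$ occurs, already when $P$ has $p+1$ points. For $p=1$ this describes completely the crossings in Shaked's theorem. We do not determine the joint range of three or more crossings.

Theorem 3.8 gives the exact range of each $x_k$ when $Q$ is held fixed. The $2p$ ranges are disjoint intervals that depend only on the support of $Q$. Example 3.9 shows that the bounds on the gaps, unlike the number of crossings, are not a consequence of total positivity. Section 4 treats normal mixtures with unknown variance.

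Some special cases indicate how the results bear on diagnostic plots. A mixture of unit-variance normals crosses the unit-variance normal of the same mean at two points more than $2$ apart. For a mixture of exponentials, the ratio of the two crossings exceeds $3+2\sqrt2$. For Poisson mixtures, the fitted $p$-component model identifies $2p$ cells at which $D$ must alternate in sign, whatever the true mixing distribution. We return to this in Section 5.

## 2. Background.

### 2.1. *The class of models.*

Let $\gamma$ be a Borel measure on the line, and let $\Omega$ be the set of $\theta$ for which $e^{\psi(\theta)}=\int e^{\theta x}d\gamma(x)$ is finite. We assume that the family is *regular*, meaning that $\Omega$ is nonempty and open. Write $\mathcal T$ for the closed support of $\gamma$, and put $\ell=\inf\mathcal T$ and $r=\sup\mathcal T$. We use the formula

$$f(x;\theta)=\exp\{\theta x-\psi(\theta)\}$$

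for all real $x$. In a discrete model, a crossing is thus a real number, usually lying between sample points.

Throughout, $n=2p$ and $\mathcal T$ has more than $n$ points. (Otherwise (1) forces the two distributions of $X$ to agree.) We call $(P,Q)$ a *matched pair* if $P$ has compact support in $\Omega$, $Q$ has exactly $p$ support points, $P\neq Q$ and (1) holds. No assumption is made on the variance function.

### 2.2. *Background on zeros and orthogonal polynomials.*

The tools in this subsection are classical. The first is the polynomial argument that Lindsay and Roeder use for their lower bound.

**LEMMA 2.1.** *Let $E$ be continuous, with $\int x^kE\,d\gamma=0$ for $0\le k<m$. Then either $E$ vanishes on $\mathcal T$, or it takes strictly alternating signs at $m+1$ points of $\mathcal T$.*

PROOF. Otherwise $\mathcal T\cap\{E\neq0\}$ is nonempty and splits into at most $m$ consecutive blocks of alternating sign. Choose a zero of $E$ between each two adjacent blocks, and let $C$ be the monic polynomial with these roots. Then $\deg C<m$ and $\int CE\,d\gamma\ne0$, a contradiction. □

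Suppose that $\mathcal T$ has more than $m$ points, and let $dw=e^{V}d\gamma$ have all moments. The monic orthogonal polynomial $A$ of degree $m$ for $w$ has simple real zeros $\xi_1<\cdots<\xi_m$. By Lemma 2.1, each of the $m+1$ open intervals that they cut out meets $\mathcal T$.

Now let $V$ depend smoothly on a parameter, and use a dot for the derivative in that parameter. Differentiate $\int AC\,dw=0$, with $C$ held fixed at the current value of $A/(x-\xi_k)$. The polynomials $A/(x-\xi_j)$ are mutually orthogonal, so we obtain Markov's formula [see Szegő (1975), Section 6.12]:

$$\dot\xi_k\int\frac{A^2}{(x-\xi_k)^2}\,dw=\int A^2\,\frac{\dot V(x)-\dot V(\xi_k)}{x-\xi_k}\,dw. \tag{3}$$

The constant $\dot V(\xi_k)$ may be subtracted because $\int A^2/(x-\xi_k)\,dw=0$. Taking $V=\theta x$ shows that the zeros belonging to $f(\cdot;\theta)\,d\gamma$ increase strictly with $\theta$. For $m=n$ these are the functions $z_k(\theta)$.

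For a nonzero signed measure $\sigma$, let $S(\sigma)$ be the supremum of those $k$ for which there are disjoint intervals $I_0<\cdots<I_k$ charged alternately by the positive and negative parts of $\sigma$. Multiplying $\sigma$ by a positive function leaves $S(\sigma)$ unchanged. The next lemma is Laguerre's rule of signs [see Pólya and Szegő (1976), Part V]. We include the proof because we need the quotient that it produces.

**LEMMA 2.2.** *Suppose that $E(x)=\int e^{\theta x}d\sigma(\theta)$ converges absolutely for all real $x$, that $\sigma\ne0$ and that $S(\sigma)\le m$. Then $E$ has at most $m$ real zeros, counted with multiplicity. If $m\ge1$ and $E$ has $m$ zeros $x_1,\ldots,x_m$, then*

$$E(x)=\pm\prod_{k=1}^m(x-x_k)\int e^{\theta x}B(\theta)\,d\theta,$$

*where $B\ge0$ vanishes outside the convex hull of the support of $\sigma$.*

PROOF. If $S(\sigma)=0$, there are no zeros. Suppose that $E(x_1)=0$, and put

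$$T(\theta)=\int_{(\theta,\infty)}e^{x_1s}\,d\sigma(s)=-\int_{(-\infty,\theta]}e^{x_1s}\,d\sigma(s).$$

The function $T$ vanishes outside the convex hull of the support and decays faster than every exponential. Integration by parts gives

$$E(x)=(x-x_1)\int e^{\theta x}e^{-x_1\theta}T(\theta)\,d\theta.$$

If $T$ alternates strictly in sign at $k+1$ points, then $e^{x_1s}d\sigma(s)$ gives alternating masses to the $k+2$ intervals that these points cut out. Hence $S(T\,d\theta)\le S(\sigma)-1$. Both assertions follow by repeating this step. □

## 3. One-parameter exponential families.

The proof of (2) has two parts. We first show that the crossings are the zeros of an orthogonal polynomial of a third mixture. We then compare such zeros with those of a single component.

**LEMMA 3.1.** *Let $(P,Q)$ be a matched pair with $P$ supported in $[\alpha,\beta]\subset\Omega$. Then $D$ has exactly $n$ real zeros $x_1<\cdots<x_n$, and*

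$$D(x)=c\,A(x)\,g(x;H),\qquad A(x)=\prod_{k=1}^n(x-x_k),$$

*where $c>0$ and $H$ is an absolutely continuous distribution on $[\alpha,\beta]$. Moreover, $A$ is the degree $n$ orthogonal polynomial of $g(\cdot;H)\,d\gamma$.*

PROOF. The function $D$ is the transform of $d\sigma=e^{-\psi}d(P-Q)$. The negative part of $\sigma$ is carried by at most $p$ points, so $S(\sigma)\le n$ and $D$ has at most $n$ zeros. It therefore does not vanish on $\mathcal T$, and Lemma 2.1 gives $n$ sign changes.

It follows that $S(\sigma)=n$. This is possible only if $P$ has mass on both sides of the convex hull of the support of $Q$. Thus $\sigma$ is supported in $[\alpha,\beta]$ and $D(x)>0$ for large $x$. Apply Lemma 2.2 and take $dH$ proportional to $e^{\psi}B\,d\theta$. The orthogonality is then a restatement of (1). □

Markov's theorem says that an increasing factor in the weight moves all the zeros to the right. The next lemma says that a log-convex factor moves them apart. For the normal weight it may be viewed as an analogue, for these zeros, of the one-dimensional contraction theorem of Caffarelli (2000).

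**LEMMA 3.2.** *Let $\mathcal T$ have more than $m$ points. Let $V$ be differentiable and strictly convex on the line, with $\alpha<V'<\beta$ and $[\alpha,\beta]\subset\Omega$. Then there are $\alpha<\eta_1<\cdots<\eta_m<\beta$ such that, for each $k$, the degree $m$ orthogonal polynomials of $e^Vd\gamma$ and of $f(\cdot;\eta_k)\,d\gamma$ have the same $k$th zero.*

PROOF. Consider the weights $dw=e^{tV(x)+sx}d\gamma$ on the open set

$$\mathcal O=\{(t,s):s+t\alpha\in\Omega,\ s+t\beta\in\Omega\}.$$

Since $V(x)-V(0)$ lies between $\alpha x$ and $\beta x$, the moments of $w$ are finite and smooth on $\mathcal O$. So are the zeros $\xi_k(t,s)$ of its orthogonal polynomial $A$. By (3), $\partial_s\xi_k>0$ and $\partial_t\xi_k=c_k\,\partial_s\xi_k$, where

$$c_k(t,s)=\int\frac{V(x)-V(\xi_k)}{x-\xi_k}\,A^2\,dw\Big/\int A^2\,dw.$$

Thus $c_k$ is an average of chord slopes of $V$, and the averaging measure does not depend on $k$. A chord slope of a strictly convex function increases strictly with either endpoint. Hence

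$$\alpha<c_1<c_2<\cdots<c_m<\beta\qquad\text{on }\mathcal O.$$

Fix $i$, and solve $s'(t)=-c_i(t,s(t))$ backward from $s(1)=0$. The solution satisfies $(1-t)\alpha\le s(t)\le(1-t)\beta$. For $0\le t\le1$ these inequalities define a compact subset of $\mathcal O$, so the solution reaches $t=0$. Put $\eta_i=s(0)\in(\alpha,\beta)$. Along the curve $\xi_i$ is constant, and so $\xi_i(1,0)=\xi_i(0,\eta_i)$, as required.

For $j>i$, the derivative of $\xi_j$ along the same curve is $(c_j-c_i)\partial_s\xi_j>0$. Therefore

$$\xi_j(0,\eta_j)=\xi_j(1,0)>\xi_j(0,\eta_i),$$

which gives $\eta_j>\eta_i$. □

**THEOREM 3.3.** *If $(P,Q)$ is a matched pair and $P$ is supported in $[\alpha,\beta]\subset\Omega$, then the crossings satisfy* (2).

PROOF. Take $H$ from Lemma 3.1 and put $V(x)=\log g(x;H)$. Then $V'(x)$ and $V''(x)$ are the mean and variance of the distribution proportional to $f(x;\theta)\,dH(\theta)$. This distribution is absolutely continuous on $[\alpha,\beta]$, so $\alpha<V'<\beta$ and $V''>0$. Apply Lemma 3.2 with $m=n$. □

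To see that the theorem cannot be improved, we need a supply of matched pairs. Suppose that $\mathcal T$ has more than $m$ points. For a vector of *nodes* $\mathbf s=(s_0,\ldots,s_m)\in\Omega^{m+1}$, let $\mathcal E(\mathbf s)$ be the span of the functions $x^je^{sx}$, where $s$ is a node and $j$ is less than its multiplicity. By Rolle's theorem, a nonzero member of $\mathcal E(\mathbf s)$ has at most $m$ real zeros, counted with multiplicity. Lemma 2.1 then shows that the map

$$E\mapsto\Big(\int x^kE\,d\gamma\Big)_{k=0}^m \tag{4}$$

is a bijection from $\mathcal E(\mathbf s)$ onto $\mathbb R^{m+1}$.

Let $E_{\mathbf s}$ be the member with moments $(0,\ldots,0,1)$. By Lemma 2.1 it has $m$ simple zeros

$$\ell<\zeta_1(\mathbf s)<\cdots<\zeta_m(\mathbf s)<r.$$

It is positive beyond the last of them, since $\int\prod_k(x-\zeta_k)E_{\mathbf s}\,d\gamma=1$. The divided differences of $\theta\mapsto e^{\theta x}$ at $(s_0,\ldots,s_k)$, $0\le k\le m$, form a basis of $\mathcal E(\mathbf s)$ that depends continuously on $\mathbf s$. Hence $E_{\mathbf s}$ and the $\zeta_k(\mathbf s)$ are continuous symmetric functions of the nodes. If all the nodes equal $\theta$, the $\zeta_k$ are the zeros of the orthogonal polynomial of $f(\cdot;\theta)\,d\gamma$.

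Now take $m=n$ and $s_0<\cdots<s_n$, and write $E_{\mathbf s}=\sum a_kf(\cdot;s_k)$. The $a_k$ alternate in sign by Lemma 2.2, their sum is zero and $a_n>0$. Thus $E_{\mathbf s}$ is a positive multiple of the difference $D$ of a matched pair. Here $P$ sits on the $p+1$ nodes of even index and $Q$ on the others.

**LEMMA 3.4.** *Let $\mathcal T$ have more than $m\ge1$ points and let $\mathbf t\in\Omega^m$. Then each $\zeta_k(\mathbf t,\theta)$ increases strictly with $\theta$, and*

$$\zeta_k(\mathbf t,\theta)<\zeta_k(\mathbf t)<\zeta_{k+1}(\mathbf t,\theta),\qquad 1\le k<m. \tag{5}$$

PROOF. Let $\mathbf u$ have $j+2$ nodes, where $j\le m$. Consider a nonzero $E\in\mathcal E(\mathbf u)$ whose moments of order less than $j$ vanish. By Lemma 2.1, it has at least $j$ sign changes or at least $j+1$ distinct zeros. A multiple zero would raise the count with multiplicity to $j+2$, which is impossible. Two linearly independent functions of this kind therefore have a nowhere vanishing Wronskian. Consequently they have no common zero, and their zeros interlace.

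With $j=m-1$, this applies to $E_{\mathbf t}$ and $E_{(\mathbf t,\theta)}$ and gives (5). With $j=m$, it applies to $E_{(\mathbf t,\theta)}$ and $E_{(\mathbf t,\theta')}$ for $\theta<\theta'$. These two are independent, for otherwise both would lie in $\mathcal E(\mathbf t)$ while having $m$ zeros.

Thus $\zeta_k(\mathbf t,\theta')-\zeta_k(\mathbf t,\theta)$ never vanishes on the connected set $\{(\mathbf t,\theta,\theta'):\theta<\theta'\}$. If its sign were negative, symmetry would make $\zeta_k(\theta,\ldots,\theta)$ decreasing, contrary to (3). □

We next let one node go to the boundary of $\Omega$. Put $d\gamma^+=(r-x)\,d\gamma$ if $r$ is finite, and $\gamma^+=\gamma$ otherwise. Likewise put $d\gamma^-=(x-\ell)\,d\gamma$ if $\ell$ is finite, and $\gamma^-=\gamma$ otherwise. Each of these measures has the same parameter space $\Omega$ as $\gamma$, and its support lacks at most one endpoint of $\mathcal T$. We write $E^\pm_{\mathbf t}$ and $\zeta^\pm_k(\mathbf t)$ for the objects defined from $\gamma^\pm$.

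**LEMMA 3.5.** *In the setting of Lemma* 3.4, *the vector of zeros of $E_{(\mathbf t,\theta)}$ tends to*

$$(\zeta_1^+(\mathbf t),\ldots,\zeta_{m-1}^+(\mathbf t),r)\quad\text{as }\theta\uparrow\sup\Omega,$$

*and to*

$$(\ell,\zeta_1^-(\mathbf t),\ldots,\zeta_{m-1}^-(\mathbf t))\quad\text{as }\theta\downarrow\inf\Omega.$$

PROOF. By reflection it suffices to prove the first assertion. Let $M_k(\theta)$ be the $k$th moment of $f(\cdot;\theta)\,d\gamma$. Let $R_\theta\in\mathcal E(\mathbf t)$ have the moments $M_0,\ldots,M_{m-1}$. When $\theta$ is not a node of $\mathbf t$, the function

$$F_\theta=f(\cdot;\theta)-R_\theta \tag{6}$$

is a nonzero multiple of $E_{(\mathbf t,\theta)}$.

For every $K<r$ we have $f(K;\theta)\to0$. If $\sup\Omega$ is finite, this holds because regularity gives $\psi(\theta)\to\infty$. Otherwise it holds because $\gamma$ has mass beyond $K$. For fixed $\theta_0\in\Omega$, $\theta\ge\theta_0$ and complex $x$ with $\operatorname{Re}x\le K$,

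$$|f(x;\theta)|\le f(K;\theta)\,e^{\theta_0(\operatorname{Re}x-K)}.$$

Hence $f(\cdot;\theta)\to0$ locally uniformly on $\{\operatorname{Re}x<r\}$, and $\int_{x\le K}|x|^kf(x;\theta)\,d\gamma\to0$ for every $k$.

If $r=\infty$, it follows that $M_{k+1}/M_k\to\infty$ for each $k$. Then $F_\theta/M_{m-1}\to-E_{\mathbf t}=-E^+_{\mathbf t}$.

If $r<\infty$, it follows that $M_k\to r^k$. Then $R_\theta$ tends to the nonzero $R\in\mathcal E(\mathbf t)$ satisfying $\int CR\,d\gamma=C(r)$ for all polynomials $C$ of degree less than $m$. Taking $C$ divisible by $r-x$ shows that $R$ is a multiple of $E^+_{\mathbf t}$.

In either case, a multiple of $F_\theta$ converges locally uniformly on $\{\operatorname{Re}x<r\}$ to $E^+_{\mathbf t}$. The limit has $m-1$ real zeros, all simple and less than $r$. The $m$ real zeros of $F_\theta$ increase with $\theta$, so they have limits not exceeding $r$. Each real zero of $E^+_{\mathbf t}$ is a sign change, so it attracts at least one of them, and by Hurwitz's theorem only one. The remaining limit must be $r$. □

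**THEOREM 3.6.** *Fix $1\le i<j\le n$. As $(P,Q)$ ranges over all matched pairs, $(x_i,x_j)$ ranges exactly over*

$$\{(z_i(\theta'),z_j(\theta'')):\ \theta',\theta''\in\Omega,\ \theta'<\theta''\}.$$

*Every point of this set is attained with a $(p+1)$-point distribution $P$.*

PROOF. One inclusion is Theorem 3.3. For the other, we first show that the zeros can be pushed far apart.

*Claim.* Let $0\le i\le m$ and $y<y'$. Suppose that $\mathcal T$ has more than $m$ points, at least $i$ of them below $y$ and at least $m-i$ of them above $y'$. Then there are $m+1$ distinct nodes for which $\zeta_k<y$ when $k\le i$ and $\zeta_k>y'$ when $k>i$.

We use induction on $m$, for all regular $\gamma$ at once. There is nothing to prove when $m=0$. If $i<m$, apply the induction hypothesis to $\gamma^+$ with $(m-1,i)$, and add a node close to $\sup\Omega$. Since $r>y'$, Lemma 3.5 gives the claim. If $i=m$, use $\gamma^-$ with $(m-1,i-1)$, and add a node close to $\inf\Omega$.

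Now let $\theta'<\theta''$ be given. For strictly increasing $\mathbf s\in\Omega^{n+1}$, define $\eta_k(\mathbf s)$ by $\zeta_k(\mathbf s)=z_k(\eta_k(\mathbf s))$. By Theorem 3.3 these functions are well defined and satisfy $s_0<\eta_1<\cdots<\eta_n<s_n$. They are continuous, and by Lemma 3.4 they increase with each node.

By Section 2.2, the claim applies with $m=n$, $y=z_i(\theta')$ and $y'=z_{i+1}(\theta'')$. It yields a strictly increasing vector $\mathbf s^1$ with

$$\eta_i(\mathbf s^1)<\theta',\qquad \eta_j(\mathbf s^1)\ge\eta_{i+1}(\mathbf s^1)>\theta''.$$

Choose strictly increasing vectors $\mathbf s^0$ and $\mathbf s^2$ in $\Omega^{n+1}$, each with range less than $\theta''-\theta'$. Take the nodes of $\mathbf s^0$ below all those of $\mathbf s^1$, and the nodes of $\mathbf s^2$ above them. On the triangle with these three vertices, parameterized by barycentric coordinates, put

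$$\varphi_0=\theta''-\eta_j,\qquad \varphi_1=(\eta_j-\eta_i)-(\theta''-\theta'),\qquad \varphi_2=\eta_i-\theta'.$$

Each $\varphi_k$ is negative on the edge opposite $\mathbf s^k$. For $k=0,2$ this follows from monotonicity, and for $k=1$ from the bound $\eta_j-\eta_i<s_n-s_0$.

The three functions sum to zero. Hence every face of the triangle is covered by the closed sets $\{\varphi_k\ge0\}$ belonging to its vertices. By the lemma of Knaster, Kuratowski and Mazurkiewicz (1929), three closed sets with this covering property have a common point. At that point all the $\varphi_k$ vanish, so $\eta_i=\theta'$ and $\eta_j=\theta''$. □

Let $h_{m,1}<\cdots<h_{m,m}$ be the zeros of the degree $m$ Hermite polynomial for the standard normal weight. For normal components with mean $\mu$ and variance $\tau$, we have $z_k=\mu+\sqrt\tau\,h_{n,k}$. For gamma components with shape $\kappa$, $z_k$ is the scale parameter times the $k$th zero $\lambda_k$ of the Laguerre polynomial $L_n^{(\kappa-1)}$. Theorem 3.6 therefore specializes as follows.

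**COROLLARY 3.7.** *Let $i<j$. For matched pairs of normal mean mixtures with variance $\tau$, the possible values of $x_j-x_i$ are exactly the numbers greater than $\sqrt\tau\,(h_{n,j}-h_{n,i})$. For gamma scale mixtures with shape $\kappa$, the possible values of $x_j/x_i$ are exactly the numbers greater than $\lambda_j/\lambda_i$.*

In practice the fitted distribution $Q$ is known, and we can ask what it implies. Let $t_1<\cdots<t_p$ be its support points, and put $\mathbf t=(t_1,t_1,\ldots,t_p,t_p)$. Define $L_1=\ell$, $U_n=r$ and

$$U_k=\zeta_k^+(\mathbf t),\qquad L_{k+1}=\zeta_k^-(\mathbf t),\qquad 1\le k<n.$$

**THEOREM 3.8.** *Fix a $p$-point distribution $Q$. Then*

$$L_1<U_1\le L_2<U_2\le\cdots\le L_n<U_n.$$

*As $P$ ranges over the distributions matched to $Q$, the crossing $x_k$ ranges exactly over $(L_k,U_k)$. Consequently $D$ has the strict sign $(-1)^k$ on $[U_k,L_{k+1}]$, and it is positive at $\ell$ and $r$ when these are finite. At every other point of $(\ell,r)$, both signs occur.*

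PROOF. By Lemmas 3.4 and 3.5, $\zeta_k(\mathbf t,\theta)$ increases from $L_k$ to $U_k$ as $\theta$ traverses $\Omega$. By (5), $U_k\le\zeta_k(\mathbf t)\le L_{k+1}$. This gives the ordering.

Take $R_\theta$ and $F_\theta$ as in (6), with $m=n$. The function $\int R_\theta\,d(P-Q)(\theta)$ lies in $\mathcal E(\mathbf t)$, and by (1) its moments of order less than $n$ vanish. It is therefore zero. Since $F_{t_i}=0$ for each $i$, we obtain

$$D=\int F_\theta\,dP(\theta). \tag{7}$$

We next check that $F_\theta$ is a *positive* multiple of $E_{(\mathbf t,\theta)}$ whenever $\theta$ is not one of the $t_i$. Expand $E_{(\mathbf t,\theta)}$ in the basis of divided differences, and let $a(\theta)$ be the coefficient of the last one. This coefficient is continuous in $\theta$. It never vanishes, because no nonzero member of $\mathcal E(\mathbf t)$ has $n$ zeros. The coefficient of $e^{\theta x}$ in $E_{(\mathbf t,\theta)}$ is

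$$a(\theta)\Big/\prod_{i=1}^p(\theta-t_i)^2.$$

For $\theta>t_p$ it is positive, because $E_{(\mathbf t,\theta)}(x)>0$ for large $x$. Hence $a>0$ throughout $\Omega$, which proves the assertion.

Let $P$ be supported in $[\alpha,\beta]\subset\Omega$. As in the proof of Lemma 3.1, it has mass off the support of $Q$. So (7) shows that $D$ has sign $(-1)^{k-1}$ on $(L_k,\zeta_k(\mathbf t,\alpha))$ and sign $(-1)^k$ on $(\zeta_k(\mathbf t,\beta),U_k)$. Each of the $n$ disjoint intervals $(L_k,U_k)$ thus contains a crossing, which must be $x_k$.

For the converse, consider the map taking the weights and support points of a positive $p$-point measure to the moments of order less than $n$ of its mixture. The partial derivatives of the mixture density at $Q$ form a basis of $\mathcal E(\mathbf t)$. By (4), the map is therefore locally invertible at $Q$.

Fix $\theta$ outside the support of $Q$. For small $\varepsilon>0$ we obtain a positive $p$-point measure $Q_\varepsilon$, depending smoothly on $\varepsilon$, such that $P_\varepsilon=Q_\varepsilon+\varepsilon\delta(\theta)$ is matched to $Q$. As $\varepsilon\to0$, the function $D/\varepsilon$ converges locally uniformly to $f(\cdot;\theta)$ plus a member of $\mathcal E(\mathbf t)$. Differentiating (1) in $\varepsilon$ identifies this limit as $F_\theta$. Hence $x_k\to\zeta_k(\mathbf t,\theta)$, and the attainable values are dense in $(L_k,U_k)$.

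The distributions matched to $Q$ form a convex set, and $x_k$ is continuous along its segments. The attainable values therefore fill the interval. The statements about signs follow from Lemma 3.1. □

REMARK. Compact support is only a convenience. Let $P\ne Q$ be any mixing distribution satisfying (1) with absolutely convergent integrals, and suppose that the two densities agree at $x_1<\cdots<x_n$. By a theorem of Richter (1957), the $P$-integrals of finitely many integrable functions are reproduced by a distribution on finitely many points of the support of $P$. Apply this to $M_0,\ldots,M_{n-1}$, the functions $f(x_k;\cdot)$ and the indicator of the support of $Q$. The result is a matched pair with the same $Q$ and the same crossings.

The count of $2p$ crossings holds for any strictly totally positive kernel. The following example shows that the bound on the gaps does not.

**EXAMPLE 3.9.** Take the logistic location family generated by $f(x)=\frac12\operatorname{sech}^2x$, which is strictly totally positive [see Karlin (1968)]. Let $P_\varepsilon$ and $Q_\varepsilon$ be the positive and negative parts of

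$$2^{1-n}\sum_{k=0}^n(-1)^k\binom nk\,\delta\big((k-p)\varepsilon\big).$$

They have $p+1$ and $p$ points and satisfy (1). By Lindsay and Roeder (1997, Theorem 3.2), the mixtures cross exactly $n$ times. Taylor's formula gives

$$D=2^{1-n}\varepsilon^n\Big[f^{(n)}+\frac{n\varepsilon^2}{24}f^{(n+2)}+O(\varepsilon^4)\Big].$$

The ratio $f^{(n)}/f$ is a polynomial of degree $n$ in $\tanh x$. By Rolle's theorem, $f^{(n)}$ therefore has exactly $n$ zeros $y_1<\cdots<y_n$, all simple. These play the role of the Hermite zeros, and

$$x_k=y_k+\frac{n\varepsilon^2}{24}v_k+O(\varepsilon^4),\qquad v_k=-\frac{f^{(n+2)}(y_k)}{f^{(n+1)}(y_k)}.$$

Put $c=\pi/2$ and $(x-\mathrm ic)^{-1}=\rho e^{\mathrm i\omega}$, where $0<\omega<\pi$. In the expansion $\operatorname{sech}^2x=-\sum_{k\in\mathbb Z}(x-(2k+1)\mathrm ic)^{-2}$, the two nearest poles dominate the high derivatives. Thus, uniformly on compact sets as $m\to\infty$,

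$$f^{(m)}(x)=(-1)^{m+1}(m+1)!\,\rho^{m+2}\big[\cos((m+2)\omega)+o(1)\big].$$

It follows that the $y_k$ become dense as $n\to\infty$. At those lying in a fixed compact set, $\cos((n+2)\omega)=o(1)$, and so

$$\frac{v_k}{n+3}=\rho\,\frac{\sin2\omega}{\sin\omega}+o(1)=\frac{2y_k}{y_k^2+c^2}+o(1).$$

The last fraction decreases for $y_k>c$. For every large $p$ we may therefore choose $y_i$ near $2$ and $y_j$ near $4$ with $v_i>v_j$. Then $x_j-x_i<y_j-y_i$ for all small $\varepsilon$, and the analogue of Corollary 3.7 fails.

## 4. Normal mixtures with a fitted variance.

Write $g(x;P,\tau)$ for the Lebesgue density of $P*N(0,\tau)$, and $G(x;P,\tau)$ for its distribution function. Let $P$ have $p+1$ support points. Suppose that a $p$-point distribution $Q$ and a variance $\tau'>\tau$ satisfy

$$\int x^kg(x;P,\tau)\,dx=\int x^kg(x;Q,\tau')\,dx,\qquad k=0,\ldots,2p. \tag{8}$$

REMARK. We take (8) as a hypothesis because, in spite of Theorem 4.1 of Lindsay and Roeder (1997), a solution need not exist. For $p=2$, let $P$ put masses $\frac18,\frac34,\frac18$ at $-1,0,1$. Its third cumulant is zero and its fourth is positive, and no two-point distribution has both properties. See Wu and Yang (2020) on the solvability of such moment equations.

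There are now $2p+2$ crossings but only $2p+1$ vanishing moments, so the polynomial of Lemma 3.1 lacks one orthogonality relation. We supply it by adding a remote component of small weight. Let $\phi$ be the standard normal density.

**LEMMA 4.1.** *Let $\Sigma\ne0$ be a finite signed measure with all moments and with $S(\Sigma)\le m$, where $m\ge2$. Suppose that $u=\phi*\Sigma$ has zeros $x_1<\cdots<x_m$, and that $\int x^ku\,dx=0$ for $k\le m-2$. Then*

$$x_j-x_i\ge h_{m,j}-h_{m,i},\qquad i<j.$$

PROOF. Apply Lemma 2.2 to $e^{-\theta^2/2}d\Sigma(\theta)$. It gives $u=\pm AW\phi$, where $A=\prod(x-x_k)$ and $W(x)=\int e^{\theta x}B(\theta)\,d\theta$ with $B\ge0$. The weight $W\phi$ has all moments, and under it $A$ is orthogonal to the polynomials of degree at most $m-2$.

Put $b=\int x^{m-1}AW\phi\,dx$, and choose $s\in\{-1,1\}$ with $s|b|=-b$. For large $N$ define

$$W_N(x)=\int_{-N}^Ne^{\theta x}B(\theta)\,d\theta+|b|N^{1-2m}e^{sNx-N^2/2}.$$

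The last term contributes $|b|N^{1-2m}\phi(x-sN)$ to $W_N\phi$. As $N\to\infty$, the moments of $W_N\phi$ of order at most $2m-2$ therefore converge to those of $W\phi$. The moment of order $2m-1$ converges to that of $W\phi$ minus $b$.

The linear equations defining the monic orthogonal polynomial of degree $m$ for $W_N\phi$ thus converge to a nonsingular system whose solution is $A$. Hence the zeros of that polynomial converge to $x_1,\ldots,x_m$. The function $\log W_N$ is strictly convex with bounded derivative. Lemma 3.2, with $d\gamma=\phi\,dx$, shows that the zeros for $W_N\phi$ satisfy the asserted inequalities. Let $N\to\infty$. □

**THEOREM 4.2.** *Let $P$ have $p+1$ points and $Q$ have $p$ points, and let $\tau'>\tau$ satisfy* (8). *Let $x_1<\cdots<x_m$ be either the $m=2p+2$ crossings of the two densities or the $m=2p+1$ crossings of the two distribution functions. Then*

$$x_j-x_i\ge\sqrt\tau\,(h_{m,j}-h_{m,i}),\qquad i<j.$$

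*For each $p$ and $\tau$, all these bounds are approached simultaneously along one family of pairs satisfying* (8).

PROOF. Rescale so that $\tau=1$, and put $\Sigma=P-Q*N(0,\tau'-1)$. The positive part of $\Sigma$ has $p+1$ atoms, so $S(\Sigma)\le2p+2$. The difference of the densities is $\phi*\Sigma$. As in Lindsay and Roeder (1997), it has at least $2p+1$ sign changes by Lemma 2.1, and it is negative in both tails. By Lemma 2.2 it therefore has exactly $2p+2$ zeros, and Lemma 4.1 applies.

The difference of the distribution functions is $\phi*\Sigma_1$, where $\Sigma_1$ has density $\Sigma((-\infty,\theta])$. Since $\Sigma$ has total mass zero, the argument in Lemma 2.2 gives $S(\Sigma_1)\le2p+1$. After integration by parts, (8) says that the moments of $\phi*\Sigma_1$ vanish through order $2p-1$. There are thus at least $2p$ sign changes. The two tails have opposite signs, so there are exactly $2p+1$ zeros, and Lemma 4.1 applies again.

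For sharpness, take any $p$-point distribution $Q_0$, and let $P_0$ be the $(p+1)$-point Gauss quadrature rule of $Q_0*N(0,1)$. These last two distributions agree in their moments through order $2p+1$ and differ at order $2p+2$. Let $P$ and $Q$ be the images of $P_0$ and $Q_0$ under multiplication by $\varepsilon$, and put $\tau'=1+\varepsilon^2$. Then (8) holds.

By Taylor's formula, the two differences divided by $\varepsilon^{2p+2}$ converge uniformly, as $\varepsilon\to0$, to nonzero multiples of $\phi^{(2p+2)}$ and $\phi^{(2p+1)}$. The zeros of these limits are the Hermite zeros. They are simple and equal in number to the crossings, so the crossings converge to them. □

## 5. Applications.

Theorem 3.8 takes a particularly simple form for Poisson mixtures. Here $\gamma$ has mass $1/x!$ at each nonnegative integer $x$. Thus $\gamma^+=\gamma$, and $\gamma^-$ is $\gamma$ shifted one unit to the right. The space $\mathcal E(\mathbf t)$ is invariant under shifts, so $L_{k+1}=U_k+1$.

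Let $\mu_1,\ldots,\mu_p$ be the means of the fitted components. Then $E_{\mathbf t}(x)$ is the divided difference of $\mu\mapsto\mu^xe^{-\mu}$ at $(\mu_1,\mu_1,\ldots,\mu_p,\mu_p)$. Indeed, this divided difference lies in $\mathcal E(\mathbf t)$, and the $k$th Poisson moment is a monic polynomial of degree $k$ in $\mu$. We obtain the following.

**COROLLARY 5.1.** *Fix a $p$-component Poisson mixture, and let $U_1<\cdots<U_{2p-1}$ be the zeros of this divided difference. For every Poisson mixture matched to it, $D(0)>0$, and $D$ has the strict sign $(-1)^k$ at each integer in $[U_k,U_k+1]$. At every other nonnegative integer, both signs occur.*

The sign at zero is classical. For $p=1$ it is the excess of zeros noted by Feller (1943), and in general it follows from the remainder formula for Gauss quadrature. The corollary adds at least $2p-1$ further cells, since each of the disjoint intervals $[U_k,U_k+1]$ contains an integer.

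As an illustration, Lindsay and Roeder (1997) fit two Poisson components to a table of accident counts by the method of moments, and report the means $\mu_1=0.162$ and $\mu_2=1.64$. With $d=\mu_2-\mu_1$, the divided difference has the sign of

$$\Big(\frac x{\mu_1}-1+\frac2d\Big)+\Big(\frac{\mu_2}{\mu_1}\Big)^xe^{-d}\Big(\frac x{\mu_2}-1-\frac2d\Big).$$

At $x=0,1,2,3,4$ this expression is approximately $-0.18,\ 2.5,\ -14,\ -105,\ 231$. Hence $U_1\in(0,1)$, $U_2\in(1,2)$ and $U_3\in(3,4)$. Every other Poisson mixture with the same three moments must assign more probability than the fit to $0$ and $2$ accidents, and less to $1$ and $4$. A difference with the pattern $(+,-,+,-,+)$ that disagrees at any of these four cells cannot be explained by adding Poisson components.

The gap bounds also carry information that the sign pattern does not. Fix a $p$-point distribution $Q$, and let $\phi_0$ be the $N(0,\tau_0)$ density, where $\tau_0<1$. For small $\varepsilon>0$,

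$$g(x;Q,1)+\varepsilon\phi_0^{(2p)}(x)$$

is a probability density sharing $2p-1$ moments with $g(x;Q,1)$. Both the densities and the distribution functions cross in exactly the patterns found by Lindsay and Roeder. However, the densities cross at the points $\sqrt{\tau_0}\,h_{2p,k}$, which are too close together for any mixture of unit-variance normals.

When the variance is fitted, Theorem 4.2 can be read as an upper bound on the true component variance. In the setting of that theorem, the density crossings give

$$\sqrt\tau\le\min_k\frac{x_{k+1}-x_k}{h_{2p+2,k+1}-h_{2p+2,k}}.$$

For two components against one, the three denominators are approximately $1.59$, $1.48$ and $1.59$. All of these statements concern population densities, so their use with an estimated density requires an allowance for sampling error.
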